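\documentclass[]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{Exponential Lasso revisited: a corrected error bound with an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Exponential Lasso combines the $\ell_1$ penalty with a bounded, nonconvex loss. The main theorem of Mai (arXiv:2511.15332) asserts that it attains the Lasso rate under every symmetric noise law with some mass near zero. That statement is false, so it cannot be proved at full strength: we give a three-point noise law that satisfies its hypotheses and makes the estimator inconsistent. We prove the theorem under an explicit margin condition on the noise, with the original design assumptions and tuning parameter and a smaller failure probability. The margin determines the curvature constant, and the original constants are recovered when it is large enough. We also show that the condition is necessary up to numerical factors. The proof is short and self-contained. It compares the centered loss with a linear process having uniform multipliers and then applies Markov's inequality once. It needs no restricted strong convexity of the empirical loss, symmetrization, concentration inequality for suprema, or peeling.
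\end{abstract}

\section{Introduction}

With $n$ observations and light-tailed noise, the Lasso \cite{tib} estimates an $s$-sparse vector in $\R^p$ at the rate $\sqrt{s\log p/n}$ under a restricted eigenvalue condition \cite{brt}. A bounded loss offers protection against heavy tails and outliers, at the price of convexity. Mai \cite{mai} studies one such choice, the exponential (Welsch) loss. Theorem~1 of that paper states that the Lasso rate persists as soon as the noise is symmetric and charges a small interval around zero.

Several valid results of this kind are known under other hypotheses. Loh \cite{loh} treats stationary points through local restricted strong convexity of the empirical loss. Mei, Bai and Montanari \cite{mbm} and Elsener and van de Geer \cite{evdg} control the empirical gradient uniformly, and Zhang et al.\ \cite{zhang} analyze the penalized Welsch loss itself. The closest work to ours is that of Beyhum and Portier \cite{bp} on global minimizers. As in \cite{vdg,sbg}, they combine a margin condition on the population risk with a bound on the empirical process proportional to the $\ell_1$ error. Their result is asymptotic and uses a larger penalty than \cite{mai}. For a nonconvex loss, the usual derivation of such a bound has four stages: symmetrization, the contraction theorem of \cite{lt}, concentration of the supremum, and peeling over $\ell_1$ shells; see \cite{bvdg}.

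In this work, we first show that Theorem~1 of \cite{mai} is false as stated. We then prove a corrected version, whose added hypothesis cannot be weakened except in its numerical constants. We keep the deterministic cone argument of \cite{brt,vdg,bp} and simplify the probabilistic part. The four stages are replaced by one comparison inequality, which we prove from scratch, and Markov's inequality.

The comparison borrows three ideas. Replacing one summand at a time is how contraction inequalities are proved \cite{lt,maurer}. Keeping a penalty inside the supremum, in place of localization, comes from offset complexities \cite{lrs}. Comparing expected positive parts is the classical stop-loss order \cite{ss}. Khribch and Ch\'erief-Abdellatif \cite{kca} recently used that order to avoid symmetrization in contraction principles with centered scalar coefficients. Our inequality concerns random functions, which need not be random multiples of fixed ones; we have not seen it stated elsewhere.

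Section~\ref{sc_model} gives the setting, the counterexample and the corrected theorem. Section~\ref{sc_margin} verifies the margin condition for common noise laws and establishes its necessity. Section~\ref{sc_conclusion} concludes, and the proofs are in Appendix~\ref{sc_proofs}.

\section{Model and method}
\label{sc_model}

\subsection{The Lasso with exponential-type loss}

We observe $y_i=x_i^\top\beta^*+\varepsilon_i$ for $i=1,\dots,n$, where the errors are i.i.d.\ copies of a variable $\varepsilon$. The design is either fixed, or independent of the errors and then conditioned upon. For $\tau>0$ put
\[
\ell(u)=\frac{1-e^{-\tau u^2/2}}{\tau},\qquad
L(\beta)=\frac1n\sum_{i=1}^n\ell(y_i-x_i^\top\beta),\qquad
F(\beta)=L(\beta)+\lambda\|\beta\|_1 .
\]
The Exponential Lasso is a global minimizer of $F$. One exists because $F$ is continuous and coercive. Given $\delta\in(0,1)$, we always use the tuning parameter of \cite{mai},
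\begin{equation}\label{eq:lambda}
\lambda=\frac{4K}{\sqrt{e\tau}}\sqrt{\frac{2\log(2p/\delta)}{n}},
\end{equation}
where $K$ bounds the entries of the design. The proof of our main theorem uses only the following properties of the loss:
\begin{equation}\label{eq:loss}
0\le\ell\le1/\tau,\qquad |\ell'|\le B:=1/\sqrt{e\tau},\qquad \ell''\le1 .
\end{equation}

\subsection{The original statement}

Fix $c\in(0,1/\sqrt\tau)$. Write $S=\operatorname{supp}(\beta^*)$, $s=|S|$ and $\mathcal C=\{\Delta\in\R^p:\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1\}$. The hypotheses of \cite[Theorem~1]{mai} are as follows.

\begin{assume}[Design and sparsity]\label{asm:design}
We have $s<n<p$ and $\max_i\|x_i\|_\infty\le K$. For some $\phi_{\min},r>0$, every $\Delta\in\mathcal C$ with $\|\Delta\|_2\le r$ satisfies
\[
\frac1n\sum_{i=1}^n(x_i^\top\Delta)^2\ge\phi_{\min}\|\Delta\|_2^2
\qquad\text{and}\qquad
\max_i|x_i^\top\Delta|\le c/2 .
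\]
\end{assume}

\begin{assume}[Noise]\label{asm:noise}
The law of $\varepsilon$ is symmetric, and $p_0:=\P(|\varepsilon|\le c)>0$.
\end{assume}

\noindent Remark: the last inequality in Assumption~\ref{asm:design} holds if $4K\sqrt s\,r\le c/2$. The factor $4$ is missing from the sufficient condition suggested in \cite{mai}.

Set $\underline\gamma=e^{-\tau c^2/2}(1-\tau c^2)$ and $\kappa_0=p_0\underline\gamma\,\phi_{\min}/2$.

\begin{claim}[{\cite[Theorem~1]{mai}}]
Under Assumptions~\ref{asm:design} and \ref{asm:noise}, outside an event of probability at most $\delta+2e^{-np_0^2/8}$, every global minimizer $\widehat\beta$ with $\|\widehat\beta-\beta^*\|_2\le r$ satisfies
\begin{equation}\label{eq:rate}
\|\widehat\beta-\beta^*\|_2\le\frac{12\lambda\sqrt s}{\kappa},
\qquad
\|\widehat\beta-\beta^*\|_1\le\frac{48\lambda s}{\kappa}
\end{equation}
with $\kappa=\kappa_0$, and also
\begin{equation}\label{eq:explicit}
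\|\widehat\beta-\beta^*\|_2\le\frac{48K}{\kappa_0\sqrt{e\tau}}\sqrt{\frac{s\log(2p/\delta)}{n}} .
\end{equation}
\end{claim}

\begin{proposition}[Counterexample]\label{prop:counter}
Let $\tau=1$, $c=4/5$, $\delta=1/2$, $n\ge2$, $p=n+1$, and $x_i=\beta^*=e_1$, the first coordinate vector. With $a=10/7$, let
\[
\P(\varepsilon=0)=p_0=\frac1{1+e^{a^2/2}},\qquad
\P(\varepsilon=a)=\P(\varepsilon=-a)=\frac{1-p_0}2 .
\]
Assumptions~\ref{asm:design} and \ref{asm:noise} hold with $K=1$, $\phi_{\min}=1/10$ and $r=2/5$. There is $t_*\in(0,r)$ such that, almost surely, $\|\widehat\beta-\beta^*\|_2\to t_*$ as $n\to\infty$, uniformly over global minimizers.
\end{proposition}

Here $\lambda\to0$, so the Claim fails, and it fails with any other fixed $\kappa>0$ as well. The decisive error is in Step~B of the proof in \cite{mai}. Observations with $|\varepsilon_i|>c/2$ are dropped from a lower bound on the Hessian, although their contribution can be negative.

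\subsection{Statistical guarantee}

What Assumption~\ref{asm:noise} fails to ensure is that $\beta^*$ minimizes the population risk. This is governed by the function
\[
R(t)=\E\big[\ell(\varepsilon-t)-\ell(\varepsilon)\big],\qquad t\in\R .
\]

\begin{assume}[Margin]\label{asm:margin}
We have $R\ge0$ on $\R$, and there is $\mu>0$ with $R(t)\ge\mu t^2$ for $|t|\le c/2$.
\end{assume}

\paragraph{Discussion on the margin assumption.}
No moments are required. For symmetric noise, the assumption follows from the conditions $R'>0$ on $(0,\infty)$ and $R''(0)>0$, which are imposed in \cite[Assumption~7]{bp}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asm:design} and \ref{asm:margin} hold, and let $\lambda$ be given by \eqref{eq:lambda}. With probability at least $1-\delta$, every $\widehat\beta$ such that
\[
F(\widehat\beta)\le F(\beta^*)\qquad\text{and}\qquad\|\widehat\beta-\beta^*\|_2\le r
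\]
satisfies \eqref{eq:rate} with $\kappa=8\mu\,\phi_{\min}$. In particular, if $\mu\ge p_0\underline\gamma/8$, the Claim holds exactly as stated, including \eqref{eq:explicit}.
\end{theorem}

\section{The margin condition}
\label{sc_margin}

\subsection{Heavy-tailed noise and outliers}

\begin{proposition}\label{prop:examples}
If $R\ge\nu\ell$ on $\R$ for some $\nu>0$, then Assumption~\ref{asm:margin} holds with $\mu=\nu/3$. The inequality $R\ge\nu\ell$ holds in each of the following cases.
\begin{itemize}
\item[(i).] Assumption~\ref{asm:noise} holds, and $\nu=p_0\underline\gamma-(1-p_0)$.
\item[(ii).] The noise has an even density that is nonincreasing on $(0,\infty)$, and $\nu=\E\ell''(\varepsilon)$. This value is always positive.
\item[(iii).] The noise law is $(1-\pi)P+\pi G$, where $P$ satisfies the inequality with constant $\nu_0$ and $G$ is any symmetric law, and $\nu=(1-\pi)\nu_0-\pi$.
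\end{itemize}
\end{proposition}

By (i), the Claim is true whenever $1-p_0\le\frac58p_0\underline\gamma$. By (ii), Theorem~\ref{thm:main} covers centered Gaussian, Laplace, Student and Cauchy noise, and all their mixtures, for every $\tau$.

The simulations in \cite{mai} use $\tau=0.1$ with the laws $N(0,1)$, $N(0,9)$, $t_3$ and standard Cauchy. Let $Z\sim N(0,1)$ and let $\chi$ be the characteristic function of the noise. Since $\tau\ell(u)=1-\E\cos(\sqrt\tau Zu)$, we have $\E\ell''(\varepsilon)=\E[Z^2\chi(\sqrt\tau Z)]$. This equals $(1+\tau\sigma^2)^{-3/2}$ for $N(0,\sigma^2)$. It is at least $1-9\tau/2$ for $t_3$, where $\chi(w)\ge1-3w^2/2$, and at least $1-\sqrt\tau\,\E|Z|^3$ for the Cauchy law, where $\chi(w)\ge1-|w|$. All four values exceed $3/8$. Thus $\mu\ge1/8$, and the Claim holds for these four laws with its original constants.

\subsection{Necessity}

\begin{proposition}\label{prop:converse}
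Fix $\tau$, $c$, a noise law satisfying Assumption~\ref{asm:noise}, and a number $\mu>0$. Suppose that assertion \eqref{eq:rate} of the Claim is valid with $\kappa=8\mu\,\phi_{\min}$ whenever Assumption~\ref{asm:design} holds. Then
\[
R\ge0\ \text{ on }\R,\qquad\text{and}\qquad R(t)\ge\mu t^2/60\ \text{ for }|t|\le c/3 .
\]
\end{proposition}

So the conclusion of Theorem~\ref{thm:main} implies its hypothesis, apart from the factor $60$ and the change from $c/2$ to $c/3$. The value $\kappa_0$ corresponds to $\mu=p_0\underline\gamma/16$ and therefore requires $\E\ell''(\varepsilon)=R''(0)\ge p_0\underline\gamma/480$. For $N(0,\sigma^2)$ noise, the two sides have orders $\sigma^{-3}$ and $\sigma^{-1}$ as $\sigma\to\infty$. Hence the constant $\kappa_0$ is incorrect even for Gaussian noise of large variance. The designs that show this have $\log p$ proportional to $n$, which the Claim permits.

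\section{Discussion and Conclusion}
\label{sc_conclusion}

The Exponential Lasso attains the rate announced in \cite{mai}, with the announced tuning parameter and without moment conditions, provided the noise has a positive margin. Symmetry and mass near zero are not enough. Like the original statement, our theorem assumes that the estimator lies within distance $r$ of $\beta^*$, and it does not cover arbitrary stationary points.

The proof is short because of a gain in variance. Symmetrization leads to multipliers $\pm2B$, of variance $4B^2$, whereas ours are uniform on $[-2B,2B]$, of variance $4B^2/3$. At the level \eqref{eq:lambda}, the gain supplies a spare factor $1/p$ in the tail bound, which pays for treating all scales at once. Since only \eqref{eq:loss} is used, the argument applies with adjusted constants to other smooth bounded losses, such as Tukey's biweight.

\appendix
\section{Proof}
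\label{sc_proofs}

Throughout, $z_+=\max(z,0)$ and
\[
D(\Delta)=L(\beta^*+\Delta)-L(\beta^*),\qquad
Q(\Delta)=\E D(\Delta)=\frac1n\sum_{i=1}^nR(x_i^\top\Delta).
\]

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Put $g_i(t)=R(t)-\ell(\varepsilon_i-t)+\ell(\varepsilon_i)$. These functions are independent and centered, and $Q(\Delta)-D(\Delta)=\frac1n\sum_ig_i(x_i^\top\Delta)$.

\medskip
{\noindent\it Step A --- Comparison with a linear process.}\\
Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $[-2B,2B]$, independent of the errors. We show that for every nonempty compact $T\subset\R^p$ and continuous $A:T\to\R$,
\begin{equation}\label{eq:compare}
\E\sup_{\Delta\in T}\Big\{A(\Delta)+\sum_{i=1}^ng_i(x_i^\top\Delta)\Big\}
\le
\E\sup_{\Delta\in T}\Big\{A(\Delta)+\sum_{i=1}^nU_i\,x_i^\top\Delta\Big\}.
\end{equation}
By monotone convergence we may take $T$ finite. Replace the summands one at a time, conditioning on the others. It then suffices to prove, for finitely many fixed points $(t_k,a_k)$, that
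\begin{equation}\label{eq:one}
\E\max_k\{a_k+g_i(t_k)\}\le\E\max_k\{a_k+U_it_k\}.
\end{equation}
Let $H$ be the least concave majorant of these points on $I=[\min t_k,\max t_k]$. Its graph is a polygonal line with vertices among the points. Let $t_0$ maximize $H$, and put $\sigma(t)=\operatorname{sign}(t-t_0)$, so that $\sigma H'=-|H'|$ almost everywhere. For any $C^1$ function $g$, integrating $(H+g)'$ outward from $t_0$ gives
\begin{equation}\label{eq:envelope}
\max_k\{a_k+g(t_k)\}\le\max_I(H+g)\le H(t_0)+g(t_0)+\int_I\big(\sigma(t)g'(t)-|H'(t)|\big)_+\,dt .
\end{equation}
For $g(t)=ut$ both inequalities are equalities. Indeed, $H+g$ is then concave and peaks at a vertex. The integrand equals $|(H+g)'|$ between $t_0$ and that vertex and vanishes elsewhere.

Take expectations in \eqref{eq:envelope} for $g=g_i$ and for $g(t)=U_it$. The term $g(t_0)$ has mean zero in both cases. For $t\ne t_0$, the variable $\sigma(t)U_i$ has the law of $U_i$, while $\sigma(t)g_i'(t)=Y-\E Y$ with $Y=\sigma(t)\ell'(\varepsilon_i-t)\in[-B,B]$. Given $z\ge0$, let $J$ be the indicator of $\{Y-\E Y>z\}$ and let $q=\E J$. Since $\E|J-q|=2q(1-q)$,
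\begin{align*}
\E(Y-\E Y-z)_+&=\E[Y(J-q)]-zq\le2Bq(1-q)-zq\\
&=\E\big[(U_i-z)\mathbf 1\{U_i>2B(1-2q)\}\big]\le\E(U_i-z)_+ .
\end{align*}
Setting $z=|H'(t)|$ and integrating over $I$ proves \eqref{eq:one}.

\medskip
{\noindent\it Step B --- One application of Markov's inequality.}\\
Let $m=\lambda/(2K^2)$. We show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
Q(\Delta)-D(\Delta)\le\frac\lambda2\|\Delta\|_1\qquad\text{whenever }\|\Delta\|_1\ge m .
\end{equation}
As $Q-D\le2/\tau$, the inequality is automatic for $\|\Delta\|_1\ge M:=4/(\tau\lambda)$. So if \eqref{eq:event} fails, the nonnegative variable
\[
V=\sup_{\|\Delta\|_1\le M}\Big\{Q(\Delta)-D(\Delta)-\frac{5\lambda}{12}\|\Delta\|_1\Big\}
\]
exceeds $\lambda m/12$. Put $W=\frac1n\sum_iU_ix_i$, $\Lambda=\log(2p/\delta)>1$ and $h=12\Lambda/\lambda$. From $\sinh(z)/z\le e^{z^2/6}$ and $\lambda^2=32B^2K^2\Lambda/n$, each coordinate of $W$ satisfies
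\[
\E e^{\pm hW_j}\le\exp\Big(\frac{2B^2K^2h^2}{3n}\Big)=e^{3\Lambda}.
\]
By \eqref{eq:compare} with $A(\Delta)=-5n\lambda\|\Delta\|_1/12$, and the inequality $z_+\le e^{hz}/h$,
\[
\E V\le M\,\E\Big(\|W\|_\infty-\frac{5\lambda}{12}\Big)_+\le\frac Mh\,2p\,e^{3\Lambda-5\Lambda}=\frac{M\lambda}{12\Lambda}\cdot\frac{\delta^2}{2p}.
\]
Since $M/m=en/(4\Lambda)$ and $n<p$, Markov's inequality yields
\[
\P\Big(V>\frac{\lambda m}{12}\Big)\le\frac{e\,n\,\delta^2}{8p\Lambda^2}\le\delta .
\]

\medskip
{\noindent\it Step C --- The cone and the rate.}\\
Assume \eqref{eq:event} and put $\Delta=\widehat\beta-\beta^*$. The inequality $F(\widehat\beta)\le F(\beta^*)$ gives $D(\Delta)\le\lambda(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1)$. If $\|\Delta\|_1\ge m$, then \eqref{eq:event} and $R\ge0$ imply
\[
0\le Q(\Delta)\le\frac\lambda2\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).
\]
Hence $\Delta\in\mathcal C$. As $\|\Delta\|_2\le r$, Assumptions~\ref{asm:design} and \ref{asm:margin} now give
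\[
\mu\phi_{\min}\|\Delta\|_2^2\le Q(\Delta)\le\tfrac32\lambda\sqrt s\,\|\Delta\|_2,
\qquad
\|\Delta\|_1\le4\sqrt s\,\|\Delta\|_2 .
\]
This proves \eqref{eq:rate} with $\kappa=8\mu\phi_{\min}$.

\medskip
{\noindent\it Step D --- Small errors and constants.}\\
Suppose that $0<\|\Delta\|_1<m$. If $s\ge1$, testing Assumption~\ref{asm:design} on $re_j$ with $j\in S$ shows that $\phi_{\min}\le K^2$. Also $2\mu\le R''(0)\le1$. Thus $\|\Delta\|_2\le\|\Delta\|_1<m\le2\lambda/\kappa$, and \eqref{eq:rate} holds.

If $s=0$, this case cannot occur. Write $\Delta=\alpha v$ with $\|v\|_1=m$ and $0<\alpha<1$. Since $\ell''\le1$, the function $t\mapsto D(tv)-t^2K^2m^2/2$ is concave, and it vanishes at $0$. By \eqref{eq:event} at $v$,
\[
D(\Delta)\ge\alpha\big(D(v)-K^2m^2/2\big)\ge-\tfrac34\lambda\|\Delta\|_1,
\]
which contradicts $D(\Delta)\le-\lambda\|\Delta\|_1$.

Finally, $\mu\ge p_0\underline\gamma/8$ means $\kappa\ge2\kappa_0$. Then \eqref{eq:rate} holds with $\kappa_0$, and substituting \eqref{eq:lambda} gives \eqref{eq:explicit} with $24\sqrt2$ in place of $48$.
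\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:counter}]
We first consider the design $x_i=e_1$ with $\beta^*=be_1$, for any noise law. If $b\ne0$, then $\|\Delta\|_2^2\le10\Delta_1^2$ on $\mathcal C$, so Assumption~\ref{asm:design} holds with $K=1$, $\phi_{\min}=1/10$ and $r=c/2$. Every global minimizer has the form $\widehat\beta=(b+\hat t)e_1$, and
\begin{equation}\label{eq:location}
R(\hat t)+\lambda|b+\hat t|\le R(t)+\lambda|b+t|+2\eta_n\qquad\text{for all }t\in\R,
\end{equation}
where $\eta_n=\sup_t|D(te_1)-R(t)|$. Since $\int|\ell'|=2/\tau$, integration by parts bounds $\eta_n$ by $4/\tau$ times the uniform distance between the empirical and true distribution functions of the errors. So $\eta_n\to0$ almost surely, by the Glivenko--Cantelli theorem.

For the three-point law, $(1-p_0)e^{-a^2/2}=p_0$, and therefore
\[
R(t)=p_0\big(2-e^{-t^2/2}(1+\cosh at)\big)=2p_0\big(1-e^{-t^2/2}\cosh^2(at/2)\big).
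\]
The derivative $R'(t)$ has the sign of $t-a\tanh(at/2)$. This function is strictly convex on $[0,\infty)$ and starts from $0$ with slope $1-a^2/2<0$. It is positive at $r=2/5$, because $\tanh(2/7)=0.278\ldots<7/25$. It thus has a unique positive zero $t_*$, and $t_*<r$. The even function $R$ decreases strictly on $[0,t_*]$ and increases strictly afterwards. Taking $b=1$ and $t=t_*$ in \eqref{eq:location} gives $R(\hat t)\le R(t_*)+2\lambda+2\eta_n$. As $\lambda\to0$, we conclude that $|\hat t|\to t_*$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:examples}]
For $|t|\le c/2$ we have $\ell(t)\ge\frac{t^2}2(1-\frac{\tau t^2}4)\ge t^2/3$, which proves the first assertion. For symmetric noise, $R(t)=\E\rho(\varepsilon,t)$ with $\rho(a,t)=\frac12[\ell(a-t)+\ell(a+t)]-\ell(a)$. With $Z\sim N(0,1)$,
\[
\tau\rho(a,t)=e^{-\tau a^2/2}\big(1-e^{-\tau t^2/2}\cosh(\tau at)\big)
=\E\big[\cos(\sqrt\tau Za)\big(1-\cos(\sqrt\tau Zt)\big)\big].
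\]
The second form shows that $\rho(a,t)\ge-\ell(t)$. This proves (iii), since $R$ is linear in the noise law.

Point (i): For $|a|\le c$, put $\theta=1-\tau a^2\in(0,1]$. Apply $\cosh z\le e^{z^2/2}$ and $1-e^{-\theta z}\ge\theta(1-e^{-z})$ to the first form. This gives $\rho(a,t)\ge\theta e^{-\tau a^2/2}\ell(t)\ge\underline\gamma\,\ell(t)$. For $|a|>c$, use $\rho(a,t)\ge-\ell(t)$.

Point (ii): Slicing the density by its level sets writes the law as a mixture of uniform laws on intervals $[-a,a]$. For such a uniform law, $\E\ell''(\varepsilon)=\ell'(a)/a=e^{-\tau a^2/2}>0$, and for $t\ge0$,
\[
R'(t)=\frac{\ell(t+a)-\ell(t-a)}{2a}=e^{-\tau(a^2+t^2)/2}\,\frac{\sinh(\tau at)}{\tau a}\ge e^{-\tau a^2/2}\,\ell'(t).
\]
Integrate in $t$, average over $a$, and use that $R$ and $\ell$ are even.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:converse}]
Use the design $x_i=e_1$ and $\delta=1/2$. For large $n$, the assumed conclusion has probability at least $1/3$.

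First let $b=0$ and $p=n+1$. Then $\mathcal C=\{0\}$, so any radius is admissible. We take $r=1/(\tau\lambda)$, which covers every global minimizer because $\lambda\|\widehat\beta\|_1\le F(0)\le1/\tau$. The conclusion says that $\hat t=0$, and \eqref{eq:location} then gives $0\le R(t)+\lambda|t|+2\eta_n$. Letting $n\to\infty$ shows that $R\ge0$.

Next fix $b\in(0,c/3]$ and $\lambda_0>2R(b)/b$, and take $r=c/2$. With $p=\lceil\exp(e\tau\lambda_0^2n/32)\rceil$, we have $\lambda\to\lambda_0$ and eventually $p>n$. Since $R$ is even and nonnegative, \eqref{eq:location} at $t=-b$ gives
\[
|b+\hat t|\le\frac{R(b)+2\eta_n}{\lambda}<\frac b2
\]
with probability tending to one. On this event $b/2<|\hat t|<3b/2\le r$, so the assumed bound $|\hat t|\le15\lambda/\mu$ applies. Hence $b/2\le15\lambda_0/\mu$. Letting $\lambda_0\downarrow2R(b)/b$ yields $R(b)\ge\mu b^2/60$.
\end{proof}

\end{document}
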